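# Optimal Random Projection and Recovery for SVM with Unbounded Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Huang, Qin and Yang showed that SVM with outliers can be solved after a random projection to $O(E_0^2\epsilon^{-2}\log n)$ dimensions, and that the classifier can be recovered from the projected points. Their parameter $E_0$ is essentially the squared ratio of the diameter of the data to the optimal margin. It includes the outliers, so a single distant outlier makes the bound vacuous. We reduce the dimension to $O(E\epsilon^{-2}\log n)$, where $E\le 2E_0$ depends on the inliers alone. If $t$ further points may be discarded, $\log n$ becomes $\log\frac{n}{t+1}$. The coefficients of the classifier are found in time linear in the size of the projected data. For the one-class problem, we prove that this dimension is optimal up to a constant factor, for all oblivious linear maps and all recovery procedures that work on the projected points. We also show that principal components reduce the solver's dimension to $O(E/\epsilon)$ when $t$ is a fixed fraction of $n$.

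## 1 Introduction

The *Johnson–Lindenstrauss (JL) transform* lowers the dimension of a dataset by multiplying it with a random matrix. The matrix is chosen without looking at the data, so the points can be compressed one at a time and on different machines. We use the Gaussian version.

**Lemma 1** ([JL84, DG03]). *Let $G$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. Fix $N\ge2$ unit vectors and $\zeta\in(0,1)$. If $m\ge C\zeta^{-2}\ln N$, then with probability at least $0.99$ all $u,v$ among these vectors satisfy $|\langle Gu,Gv\rangle-\langle u,v\rangle|\le\zeta$.*

We call $G$ a **JL matrix**. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 1.1 Our Contributions

In *SVM with outliers*, we discard $z=\gamma n$ of the $n$ input points so that the rest have the largest possible margin $\rho$. Ding, Huang, Qin and Yang [DHQY20] solve it in three steps:

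1. Project the points.
2. Call a black-box solver on the projected instance.
3. Compute coefficients from the projected points, and output the corresponding convex combination of the original points.

Their main theorem (Theorem 1 there) loses a factor $1-O(\epsilon)$ in the margin. It uses $O(E_0^2\epsilon^{-2}\log n)$ dimensions, where $E_0=1+D^2/\rho^2$ and $D$ is the diameter of the whole input.

An attacker controls $D$. We replace $E_0$ by the *inlier ratio* $E$, which is the largest squared norm of an optimal inlier divided by $\rho^2$. Always $E\le 2E_0$, and $E_0/E$ is unbounded. We also allow $t\ge0$ additional discarded points; $t=0$ is the original problem. For a solver with a constant approximation ratio, the results compare as follows.

| | [DHQY20] | Theorem 1 below |
|---|---|---|
| Dimension | $O(E_0^2\epsilon^{-2}\log n)$ | $O(E\epsilon^{-2}\log\frac{2n}{t+1})$ |
| Depends on how far away the outliers lie | yes | no |
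| Time to find the coefficients | $O(nE_0^3\epsilon^{-3}\log n)$ | $O(nE\epsilon^{-2}\log\frac{2n}{t+1})$ |

For $\gamma\le1/2$ we call the solver $O(\log 2E)$ times. One call suffices if we use $2E_0$ in place of $E$. Theorem 2 gives the same dimension for two classes.

Two obstacles have to be overcome.

- Distant outliers can acquire a large false margin under projection (Remark 1). We filter the points at several radii and attach a certified margin to each answer of the solver.
- The solver chooses its inliers after seeing the projection, so that projection may be biased on them. We withhold half of the coordinates from the solver, and spend them one per round in a primal–dual recovery.

**The dimension is optimal.** Theorem 3 shows that $\Omega(\min\{d,E\epsilon^{-2}\log\frac n{t+1}\})$ dimensions are necessary for a $(1-\epsilon)$-approximation, whatever is computed from the projected points. Theorem 4 shows that $\Omega(E\epsilon^{-2}\log(z/E))$ dimensions are needed merely to name a good set of inliers. So when $\gamma$ is constant and $n\ge E^2$, retraining on the selected points in $\mathbb R^d$ would save nothing.

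Finally, [DHQY20] ask what PCA can guarantee in the presence of outliers. Theorem 5 gives an answer for one-class SVM.

### 1.2 Other Related Works

**Random projection for SVM.** Without outliers, it is classical that a large margin survives projection [AV06, BBV06]. Other guarantees depend on the rank of the data [PBMD14] or on the number of support vectors [PW15]. Recovery through dual coefficients was analyzed under low-rank or sparsity assumptions in [ZMJYZ13, YZJZ15]. For pairwise distances, the optimal dimension is the subject of [LN17, Jai26].

Narayanan and Nelson [NN19] showed that a JL matrix preserves all norms in a convex hull up to an additive error. Their result, combined with retraining in $\mathbb R^d$, gives dimension $O(E_0\epsilon^{-2}\log(nE_0/\epsilon))$ for our problem. This is the best bound we know to follow directly from earlier work. It still depends on the outliers, and it optimizes over the original points. Our Lemma 2 is a version of their result for reduced hulls.

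**Robust SVM and primal–dual methods.** Solvers that discard slightly more than $z$ points appear in [DX15, Din23]. Reduced convex hulls come from the geometry of $\nu$-SVM [CB99, BB00]. Our recovery adapts the sublinear perceptron of Clarkson, Hazan and Woodruff [CHW12], which combines gradient steps with multiplicative weights on clipped estimates. Their algorithm samples coordinates according to the current iterate in $\mathbb R^d$. Ours uses measurements fixed in advance, and never learns the iterate or its norm. The capping of weights is taken from [HW01, WK08].

**Lower bounds.** We bound the information that a sketch carries about a weak planted signal. This method was used for sparse recovery in [PW11] and for correlation estimation in [HLPS19].

## 2 Preliminaries

Point sets are multisets, and $o$ is the origin. As in [DHQY20], the input is fixed before any random choice is made. A vector $x\neq o$ *separates $p$ with margin $w>0$* if $\langle x,p\rangle\ge w\|x\|$.

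**Definition 1 (One-class SVM with Outliers).** Given $n$ points $P\subset\mathbb R^d$ and an integer $z=\gamma n<n$, separate $n-z$ points with the largest possible margin $\rho$. We assume $\rho>0$, and write $P_{opt}$ for an optimal set of $n-z$ points. The *inlier ratio is at most $E$* if $\|p\|^2\le E\rho^2$ for all $p\in P_{opt}$.

**Definition 2 (Two-class SVM with Outliers).** Given $P_1,P_2$ with $n$ points in total and integers $z_1,z_2$, choose a unit vector $u$ and sets $S_j\subseteq P_j$ of size $|P_j|-z_j$ to maximize the margin
$$\min_{p\in S_1}\langle u,p\rangle-\max_{p\in S_2}\langle u,p\rangle.$$
The optimum is again denoted by $\rho>0$. The *inlier ratio is at most $E$* if an optimal $S_1\cup S_2$ has diameter at most $\sqrt E\rho$.

**Approximation ratio.** A solution is *$(a,t)$-approximate* if it has margin at least $a\rho$ after at most $t$ further points are discarded from each class. We assume that $t$ is smaller than the number of inliers in each class.

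The black box $\mathcal A$ is told how many points to keep. It returns those points and a margin $w$ attained on them that is at least $1/\lambda$ times the best possible. If no positive margin exists, it returns $w=0$.

For a failure probability $\eta\in(0,1)$, put
$$\delta=\frac{t+1}{n},\qquad s=\lfloor t/2\rfloor+1,\qquad L=\ln\frac{20}{\delta\eta}.$$
Then $2(s-1)\le t$, $n/s\le2/\delta$, and $L\ge\ln\frac{10n}{s\eta}$. Let $r(p)$ be $\|p\|$ rounded up to an integer power of two, with $r(o)=0$.

### 2.1 Reduced Convex Hulls

For $|S|\ge s$, let $\Delta_s(S)$ be the set of probability vectors on $S$ with all entries at most $1/s$. Define
$$K_s(S)=\Big\{\sum_{p\in S}\alpha(p)\,p:\ \alpha\in\Delta_s(S)\Big\},\qquad \mu_s(S)=\operatorname{dist}(o,K_s(S)).$$
When $t=0$, the set $K_s(S)$ is the ordinary convex hull.

**Proposition 1.**

*(i) If some vector separates all of $S$ with margin $w$, then $\mu_s(S)\ge w$.*

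*(ii) If $\langle x,y\rangle\ge w\|x\|>0$ for all $y\in K_s(S)$, then $x$ separates all but at most $s-1$ points of $S$ with margin $w$. Such an $x$ exists for $w=\mu_s(S)$ whenever $\mu_s(S)>0$.*

*Both statements hold for two classes, with $K_s(S_1)-K_s(S_2)$ in place of $K_s(S)$ and $s-1$ exceptions per class.*

*Proof.* Part (i) follows by convexity. For (ii), the mean of the $s$ points with the smallest values of $\langle x,p\rangle$ lies in $K_s(S)$. Hence the $s$-th smallest value is at least $w\|x\|$. For existence, take the point of $K_s(S)$ nearest to $o$. For two classes, use the $s$ lowest points of $S_1$ and the $s$ highest points of $S_2$. ∎

Let $\mathrm{KL}$ denote relative entropy. For a positive probability vector $q$ on $S$, let $\operatorname{cap}(q)$ be the minimizer of $\mathrm{KL}(\cdot\|q)$ over $\Delta_s(S)$.

**Proposition 2** ([HW01, WK08]). *The vector $\operatorname{cap}(q)$ is positive and can be computed in $O(|S|)$ time. Every $\alpha\in\Delta_s(S)$ satisfies $\mathrm{KL}(\alpha\|\operatorname{cap}(q))\le \mathrm{KL}(\alpha\|q)$.*

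**Proposition 3** ([LMPV17, Theorem 1.4]). *Let $G$ be a JL matrix with $m$ rows, let $\mathcal T$ be a subset of the unit ball, and let $g\sim\mathcal N(0,I_d)$. For $u\geq 0$, with probability at least $1-e^{-u^2}$,*
$$\sup_{x\in\mathcal T}\big|\|Gx\|-\|x\|\big|\le \frac{C}{\sqrt m}\Big(\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle+u\Big).$$

## 3 SVM with Outliers

We begin with a geometric lemma. We will apply it to the normalized input points, so that a single event controls every subset at every radius.

**Lemma 2 (hull preservation).** *Let $v_1,\dots,v_n$ have norm at most $1$, and let*
$$\mathcal T=\Big\{\sum_i a_iv_i:\ \sum_i|a_i|\le1,\ \max_i|a_i|\le1/s\Big\}.$$
*With probability at least $1-\eta/2$, a JL matrix with $m$ rows satisfies $\big|\|Gx\|-\|x\|\big|\le C\sqrt{L/m}$ for all $x\in\mathcal T$.*

*Proof.* For $b\ge0$ and $x\in\mathcal T$,
$$\langle g,x\rangle\le b+\frac1s\sum_i\big(|\langle g,v_i\rangle|-b\big)_+ .$$
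The right side has expectation at most $b+(n/s)e^{-b^2/2}$. Take $b=\sqrt{2\ln(n/s)}$, and apply Proposition 3 with $u=\sqrt{\ln(2/\eta)}$. ∎

### 3.1 One-class SVM with Outliers

Call a power of two $R$ *admissible* if at least $n-z$ points satisfy $R/(2\sqrt E)\le r(p)\le R$. Each point is counted for at most $2+\frac12\log_2E$ values of $R$. So there are at most $(2+\frac12\log_2E)/(1-\gamma)$ admissible radii.

> **Algorithm 1: One-class SVM with outliers**
>
> Set $\kappa=\epsilon/(6\lambda\sqrt E)$ and $m=\lceil CL/\kappa^2\rceil$.
>
> 1. Independently draw a JL matrix $G$ with $m$ rows and vectors $g_1,\dots,g_m\sim\mathcal N(0,I_d)$. For each $p\in P$, record $Gp$, the numbers $\langle g_\tau,p\rangle$, and $r(p)$.
> 2. For each admissible $R$, let $P_R=\{p\in P:r(p)\le R\}$. Run $\mathcal A$ on $GP_R$, keeping $n-z-s+1$ points. Let $S_R\subseteq P_R$ be the kept points and $w_R$ the returned margin. Put $\mu_R=w_R-\kappa R$.
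> 3. Choose the $R$ that maximizes $\mu_R-\kappa R$. Run Algorithm 2 with $h=1$, $Q_1=S_R$, $\mu=\mu_R$ and this $R$.
>
> **Output:** the vector $\bar x$ returned by Algorithm 2.

**Theorem 1 (margin preservation).** *Let $\epsilon\in(0,1)$ and let the inlier ratio be at most $E$. With probability at least $1-\eta$, Algorithm 1 returns a $\big(\frac{1-\epsilon}{\lambda},t\big)$-approximate solution. It uses*
$$2m=O\Big(\frac{\lambda^2E}{\epsilon^2}\log\frac{2n}{(t+1)\eta}\Big)$$
*projected coordinates per point. Up to scaling, the output is a convex combination of at most $m$ input points. Its coefficients are computed from the data recorded in Step 1 alone.*

**Remark 1 (the filter is needed).** Take $k$ copies of a basis vector $e_0$ and the points $4\sqrt m\,e_i$ for $1\le i\le8k$. Ask to keep $k$ points. For $k>16m$, the copies are optimal, with $\rho=E=1$.

The first projected coordinate of each distant point exceeds $4$ with probability more than $0.15$, independently. Also $\|Ge_0\|<4$ with probability at least $15/16$. So for large $k$, with probability at least $0.9$, an exact solver keeps only distant points. Any convex combination of them has margin at most $4\sqrt{m/k}$. Thus the algorithm of [DHQY20] needs $\Omega(n)$ dimensions to guarantee a constant approximation, even when $E=1$.

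**Remark 2 (the factor $\lambda$).** The dimension stated in [DHQY20] does not involve $\lambda$. However, the last step of their proof uses, at margin $\rho/\lambda$, an estimate derived for margin $\rho$. We therefore compare the results for constant $\lambda$.

Before proving Theorem 1, we describe the recovery. We state it for $h\in\{1,2\}$ sets, so that it also covers two classes. Let $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$.

> **Algorithm 2: Recovery**
>
> **Input:** numbers $\mu,R>0$, and the values $\langle g_\tau,p\rangle$ for $\tau\le m$ and $p\in Q_1\cup\dots\cup Q_h$.
>
> Set $\xi=(R/\mu)\sqrt{L/m}$, $\beta=\xi\mu^2/R^2$ and $x_1=o$. Let $q_{j,1}$ be uniform on $Q_j$. For $\tau=1,\dots,m$:
>
> 1. Draw one point from each $q_{j,\tau}$, and let $\tilde y_\tau$ be their sum. Set $x_{\tau+1}=(1-\beta)x_\tau+\beta\tilde y_\tau$.
> 2. For every $p$, set $\ell_\tau(p)=\operatorname{clip}\big(\xi\langle g_\tau,x_\tau\rangle\langle g_\tau,p\rangle/R^2\big)$.
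> 3. Set $q_{j,\tau+1}=\operatorname{cap}(q_{j,\tau}e^{-\ell_\tau}/Z_{j,\tau})$, where $Z_{j,\tau}=\sum_{p\in Q_j}q_{j,\tau}(p)e^{-\ell_\tau(p)}$.
>
> **Output:** $\bar x=\frac1m\sum_{\tau=1}^m x_\tau$.

The iterates are stored as vectors of coefficients. By linearity, $\langle g_\tau,x_\tau\rangle$ can be computed from the input, and each round takes $O(n)$ time.

**Lemma 3 (recovery).** *Let $Q_1,\dots,Q_h$, $\mu$ and $R$ be fixed independently of $g_1,\dots,g_m$. Suppose that $s\le|Q_j|\le n$ and that all their points have norm at most $R/h$. Let $K=\sum_jK_s(Q_j)$ be the Minkowski sum, and suppose that*
$$\operatorname{dist}(o,K)\ge\mu>24R\sqrt{L/m}.$$
*Then, with probability at least $1-\eta/2$, we have $\bar x\ne o$ and*
$$\langle\bar x,y\rangle\ge\big(\mu-24R\sqrt{L/m}\big)\|\bar x\|\qquad\text{for all }y\in K.$$

*Proof.* Scale so that $R=1$. Then $\mu\le1$, $\beta\le\xi<1/24$ and $L=\xi^2m\mu^2$. All $x_\tau$ and $\tilde y_\tau$ lie in the unit ball. Write
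$$y_{j,\tau}=\sum_pq_{j,\tau}(p)\,p,\qquad y_\tau=\sum_jy_{j,\tau}\in K,\qquad X=\sum_\tau\|x_\tau\|^2 .$$
Let $\mathbb E_\tau$ denote expectation conditioned on the rounds before $\tau$. These rounds determine $x_\tau$ and the $q_{j,\tau}$, and they are independent of $g_\tau$.

We use the following fact three times. If adapted random variables satisfy $\mathbb E_\tau e^{U_\tau}\le1$, then $\mathbb Ee^{\sum_\tau U_\tau}\le1$. In particular, $\sum_\tau U_\tau\le L$ except with probability $e^{-L}\le\eta/10$.

*The iterates.* Let $x^*$ be the vector of length $\mu$ pointing toward the point of $K$ nearest to $o$. Then $\langle x^*,y\rangle\ge\mu^2$ for all $y\in K$. Put $u_\tau=x^*-x_\tau$. We have
$$\|u_{\tau+1}\|^2\le\|u_\tau\|^2-2\beta\langle u_\tau,\tilde y_\tau-x_\tau\rangle+4\beta^2,$$
and summing gives
$$\sum_\tau\langle u_\tau,\tilde y_\tau-x_\tau\rangle\le\frac{\mu^2}{2\beta}+2\beta m.\tag{1}$$

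Given the past, $\langle u_\tau,y_\tau-\tilde y_\tau\rangle$ has mean zero and lies in an interval of length $2\|u_\tau\|$. By Hoeffding's lemma, except with probability $\eta/10$,
$$\sum_\tau\Big(\langle u_\tau,y_\tau-\tilde y_\tau\rangle-\tfrac12\|u_\tau\|^2\Big)\le L.\tag{2}$$
Moreover,
$$\langle u_\tau,y_\tau-x_\tau\rangle-\tfrac12\|u_\tau\|^2=\langle x^*-x_\tau,y_\tau\rangle-\tfrac12\mu^2+\tfrac12\|x_\tau\|^2\ge\tfrac12\big(\mu^2+\|x_\tau\|^2\big)-\langle x_\tau,y_\tau\rangle .$$
The right sides of (1) and (2) add up to $\frac1{2\xi}+2\xi m\mu^2+L\le4\xi m\mu^2$. Hence
$$\sum_\tau\langle x_\tau,y_\tau\rangle\ge\tfrac12(m\mu^2+X)-4\xi m\mu^2.\tag{3}$$

*The weights.* Every real $a$ satisfies $e^{\pm\operatorname{clip}(a)}\le1\pm a+a^2$. For $a=\xi\langle g_\tau,x_\tau\rangle\langle g_\tau,p\rangle$, we have $\mathbb E_\tau a=\xi\langle x_\tau,p\rangle$ and $\mathbb E_\tau a^2\le3\xi^2\|x_\tau\|^2$. Therefore
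$$\mathbb E_\tau e^{\pm\ell_\tau(p)}\le1\pm\xi\langle x_\tau,p\rangle+3\xi^2\|x_\tau\|^2.\tag{4}$$

Fix $j$. Average (4), with the minus sign, over $q_{j,\tau}$, and use $1+a\le e^a$. Except with probability $\eta/10$, this gives
$$\sum_\tau\ln Z_{j,\tau}\le-\xi\sum_\tau\langle x_\tau,y_{j,\tau}\rangle+3\xi^2X+L.\tag{5}$$

Next let $M(p)=\sum_\tau\ell_\tau(p)-\xi m\langle\bar x,p\rangle-3\xi^2X$. The plus sign in (4) gives $\mathbb Ee^{M(p)}\le1$. So $\sum_{p\in Q_j}e^{M(p)}\le10n/\eta$, except with probability $\eta/10$. By Jensen's inequality, all $\alpha\in\Delta_s(Q_j)$ then satisfy
$$\sum_p\alpha(p)M(p)\le\ln\sum_p\alpha(p)e^{M(p)}\le\ln\frac{10n}{s\eta}\le L.\tag{6}$$

By Proposition 2,
$$\mathrm{KL}(\alpha\|q_{j,\tau+1})\le \mathrm{KL}(\alpha\|q_{j,\tau})+\sum_p\alpha(p)\ell_\tau(p)+\ln Z_{j,\tau}.$$
Since $\mathrm{KL}(\alpha\|q_{j,1})\le\ln(n/s)\le L$, summing gives
$$\sum_\tau\sum_p\alpha(p)\ell_\tau(p)\ge-\sum_\tau\ln Z_{j,\tau}-L.\tag{7}$$
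Combining (5), (6) and (7),
$$\xi m\Big\langle\bar x,\sum_p\alpha(p)p\Big\rangle\ge\xi\sum_\tau\langle x_\tau,y_{j,\tau}\rangle-6\xi^2X-3L.$$

*Conclusion.* Sum the last inequality over the at most two values of $j$, divide by $\xi$, and apply (3). For every $y\in K$ we obtain
$$m\langle\bar x,y\rangle\ge\big(\tfrac12-12\xi\big)(m\mu^2+X)>0.$$
Thus $\bar x\neq o$. By convexity, $X\ge m\|\bar x\|^2$, so $m\mu^2+X\ge2m\mu\|\bar x\|$. It follows that $\langle\bar x,y\rangle\ge(1-24\xi)\mu\|\bar x\|$, which is the claim. We excluded at most five events, each of probability at most $\eta/10$. ∎

*Proof (of Theorem 1).* Apply Lemma 2 to the vectors $p/\|p\|$, using $o$ when $p=o$. For every $R$ and every $S\subseteq P_R$ with $|S|\geq s$, we have $K_s(S)\subseteq R\mathcal T$. Also $K_s(GS)=GK_s(S)$. So with probability at least $1-\eta/2$,
$$|\mu_s(GS)-\mu_s(S)|\le\kappa R\qquad\text{for all such }R\text{ and }S.\tag{8}$$
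Assume that (8) holds.

*Every radius gives a valid certificate.* By Proposition 1(i), $\mu_s(GS_R)\ge w_R$. Hence $\mu_s(S_R)\ge\mu_R$ for every admissible $R$.

*Some radius gives a large certificate.* Let $R_*=\max_{p\in P_{opt}}r(p)$, so that $R_*<2\sqrt E\rho$. Every optimal inlier has norm at least $\rho$, and therefore $R_*$ is admissible. By Proposition 1(i) and (8),
$$\mu_s(GP_{opt})\ge\rho-\kappa R_*>0.$$
By Proposition 1(ii), some vector separates $n-z-s+1$ points of $GP_{R_*}$ with this margin. Thus $w_{R_*}\ge(\rho-\kappa R_*)/\lambda$. The radius $R$ chosen in Step 3 consequently satisfies
$$\mu_R-\kappa R\ \ge\ w_{R_*}-2\kappa R_*\ \ge\ \frac\rho\lambda-3\kappa R_*\ \ge\ \frac{(1-\epsilon)\rho}{\lambda}.\tag{9}$$

*Recovery.* The objects $R$, $S_R$ and $\mu_R$ are independent of $g_1,\dots,g_m$, and $24\sqrt{L/m}\le\kappa$. So Lemma 3 applies. By Proposition 1(ii), except with probability $\eta/2$, the output separates all but $s-1$ points of $S_R$ with margin $\mu_R-\kappa R$. These are at least $n-z-2(s-1)\ge n-z-t$ points, and (9) completes the proof. ∎

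**Time complexity.** Let $\Gamma(n,m)$ bound the running time of $\mathcal A$. The projection takes $O(ndm)$ time. The solver calls take $O\big(\frac{\log 2E}{1-\gamma}\Gamma(n,m)\big)$ time. The coefficients take $O(nm)$ time, and forming $\bar x$ takes $O(dm)$.

In the setting of [DHQY20], every point has norm at most $D+\rho\le\sqrt{2E_0}\,\rho$. With $E=2E_0$, the proof works for the single radius $R_*=\max_{p\in P}r(p)$, so one call suffices.

### 3.2 Two-class SVM with Outliers

The two-class problem is invariant under translation, so the filter needs a center. A random input point serves this purpose.

**Theorem 2.** *Suppose that $z_j\le|P_j|/2$ for $j=1,2$ and that the inlier ratio is at most $E$. With probability at least $1-\eta$, a $\big(\frac{1-\epsilon}\lambda,t\big)$-approximate solution can be found within the dimension bound of Theorem 1, using $O(\log(2E)\log(2/\eta))$ calls to $\mathcal A$.*

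*Proof.* We perform $b=\lceil\log_2(2/\eta)\rceil$ independent trials. Each uses $\eta/(2b)$ in place of $\eta$, and $\kappa=\epsilon/(12\lambda\sqrt E)$.

A trial draws a uniform point of $P_1$ and translates it to the origin. Call $R$ admissible if it is admissible for $(P_2,z_2)$ and at least $|P_1|-z_1$ points of $P_1$ have $r(p)\le R$. There are $O(\log 2E)$ such radii. For each of them, filter both classes and run $\mathcal A$ on the projected points, keeping $|P_j|-z_j-s+1$ points of class $j$. Let $S_1,S_2,w_R$ be the result, and put $\mu_R=w_R-2\kappa R$.

Choose the radius with the largest certificate $\mu_R-2\kappa R$. If this certificate is positive, run Algorithm 2 with $Q_1=S_1$, $Q_2=-S_2$, $\mu=\mu_R$ and radius $2R$. Otherwise, or if no radius is admissible, abandon the trial.

For any two filtered sets, $K_s(S_1)-K_s(S_2)\subseteq2R\mathcal T$. So the analogue of (8) holds with error $2\kappa R$. By Lemma 3 and Proposition 1, except with total probability $\eta/2$, every completed trial attains its certificate after discarding at most $t$ further points per class. This does not require the center to be an inlier.

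Except with probability $2^{-b}\le\eta/2$, some center is an optimal inlier. In that trial all optimal inliers have norm at most $\sqrt E\rho$, and those of $P_2$ have norm at least $\rho$. Their largest rounded norm $R_*<2\sqrt E\rho$ is therefore admissible. As in (9), its certificate is at least $\rho/\lambda-6\kappa R_*\ge(1-\epsilon)\rho/\lambda$. We return the output with the largest certificate. ∎

## 4 Lower Bounds

Both bounds in this section concern the one-class problem. They place no limit on computation.

### 4.1 Recovering the Classifier

An *oblivious scheme of dimension $m\ge1$* draws a matrix $\Pi\in\mathbb R^{m\times d}$ from any distribution that is independent of the input. It sees $\Pi$, all $\Pi p$, and all $r(p)$. It then chooses $u\in\mathbb R^m$ and real numbers $a_p$, and outputs $x=\Pi^{\mathsf T}u+\sum_pa_pp$. Algorithm 1 and the algorithm of [DHQY20] are both of this form.

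**Theorem 3.** *Let $E\ge4$, $\epsilon\le c$, $z\le n/2$ and $\delta\le1/64$. Suppose an oblivious scheme is $(1-\epsilon,t)$-approximate with probability at least $2/3$ on every instance of inlier ratio at most $E$. Then*
$$m=\Omega\Big(\min\Big\{d,\ \frac E{\epsilon^2}\log\frac n{t+1}\Big\}\Big).$$

Theorem 1 with $\lambda=1$ attains the second term, and $\Pi=I$ attains the first.

*Proof.* Let $B=\sqrt E/2$, $N=\lfloor1/(4\delta)\rfloor\ge16$, $\zeta=\epsilon/B$ and $\theta=60\zeta$. First assume that
$$d\ge C\zeta^{-2}\ln N.\tag{10}$$
We may also assume that $m\le d/2$.

*The instance.* Independently draw $g_0,\dots,g_N\sim\mathcal N(0,I_d/d)$ and a uniform index $J\in\{1,\dots,N\}$. Put
$$y=\sqrt{1-\theta^2}\,g_0+\theta g_J .$$
The input consists of $z$ copies of $o$ and the $2N$ points $y\pm Bg_i$, $1\le i\le N$. The latter have fixed multiplicities, each at least $t+1$, adding up to $n-z$. We show that a successful output reveals $J$.

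By Lemma 1, with probability at least $0.99$, the Gram matrix of $g_0,\dots,g_N$ is entrywise within $\zeta$ of the identity. Since $\epsilon$ is small, this event has three consequences.

- We have $\|y\|^2\le1+2\epsilon$.
- The vector $g_0$ separates all nonzero points with margin at least $\sqrt{(1-\theta^2)(1-\zeta)}-(\theta+B)\zeta/\sqrt{1-\zeta}\ge1-3\epsilon$.
- All nonzero points have squared norm $(1+B^2)(1\pm O(\epsilon))$. So the inlier ratio is at most $4B^2\le E$.

After multiplying the instance by a fixed scalar, which we suppress, all nonzero points also have the same fixed value of $r$. We give the scheme this value whether or not the event occurs. The rounded norms then carry no information.

*What success implies.* No copy of $o$ can be separated. So a successful $x$ separates a copy of each point $y\pm Bg_i$, which means that
$$\langle x,y\rangle-B|\langle x,g_i\rangle|\ge(1-4\epsilon)\|x\|\qquad(1\le i\le N).$$
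Consequently,
$$|\langle x,g_i\rangle|\le5\zeta\|x\|\quad(1\le i\le N),\qquad \Big\|\frac x{\|x\|}-g_0\Big\|\le\sqrt{10\epsilon}+2\theta\le0.1.\tag{11}$$

*Decoding $J$.* Let $V$ be the row space of $\Pi$, and let $\omega=1-\dim V/d\ge1/2$. Superscripts $V$ and $\perp$ denote the components in $V$ and $V^\perp$. Given $\Pi$, seeing the projected points is equivalent to seeing $y^V,g_1^V,\dots,g_N^V$. Rewrite the output as $x=\Pi^{\mathsf T}u+a_0y+\sum_{i\ge1}a_ig_i$, with coefficients known to the scheme. Then
$$x^\perp=\sum_{i=0}^Nb_ig_i^\perp,\qquad b_0=a_0\sqrt{1-\theta^2},\qquad b_i=a_i+a_0\theta\,\mathbf 1_{i=J}\quad(i\ge1).$$

Condition on $\Pi$, the scheme's coins, $J$, and $g_0^V,\dots,g_N^V$. This fixes the vector $b$, while the columns $g_i^\perp/\sqrt\omega$ still form a JL matrix with $\omega d$ rows. By Lemma 1 and (10), with probability at least $0.99$,
$$|\langle x^\perp,g_i^\perp\rangle-\omega b_i|\le\zeta\|b\|\quad(0\le i\le N),\qquad\|b\|\le2\|x^\perp\|,\qquad\|g_0^\perp\|\ge0.6.\tag{12}$$

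The scheme can compute $\phi_i=\langle x^V,g_i^V\rangle+\omega a_i$ for every $i\ge1$. By (11) and (12),
$$|\phi_i+\omega a_0\theta\,\mathbf 1_{i=J}|\le7\zeta\|x\|.$$
They also give
$$\langle x^\perp,g_0^\perp\rangle\ge\|x\|\,\|g_0^\perp\|\,\big(\|g_0^\perp\|-0.1\big)\ge0.3\|x\|.$$
Hence $\omega b_0\ge(0.3-2\zeta)\|x\|\ge\|x\|/4$, and so $\omega a_0\theta\ge15\zeta\|x\|$. Thus $|\phi_J|\ge8\zeta\|x\|$, whereas $|\phi_i|\le7\zeta\|x\|$ for $i\neq J$. The index of the largest $|\phi_i|$ therefore equals $J$ with probability at least $2/3-0.02>1/2$.

*Information.* By Fano's inequality [CT06], the scheme's view carries at least $\frac12\ln N-\ln2\ge\frac14\ln N$ nats of information about $J$.

On the other hand, fix $\Pi$. The vectors $g_1,\dots,g_N$ are independent of $J$. The vector $y^V$ is Gaussian with covariance $I_V/d$. Given $J$ and $g_1,\dots,g_N$, it is Gaussian with covariance $(1-\theta^2)I_V/d$. So the information is at most
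$$I(J,g_1,\dots,g_N;\,y^V)\le\frac m2\ln\frac1{1-\theta^2}\le m\theta^2 .$$
Hence $m\ge\ln N/(4\theta^2)$, as required.

*Small $d$.* If (10) fails, decrease $B$ toward $1$, increase $\epsilon$ toward $c$, and decrease $N$ toward $16$, until the right side of (10) lies in $[d/2,d]$. The scheme's guarantee covers the resulting instances, and the argument above gives $m=\Omega(d)$. If no such choice exists, then $d=O(1)$ and the claim is trivial. ∎

### 4.2 Identifying the Inliers

One could use the projection only to select the inliers, and then train on them in $\mathbb R^d$. Without outliers, the selection is trivial. With outliers, it already needs almost the full dimension.

**Theorem 4.** *Let $E\ge C$, $\epsilon\le c$ and $CE\le z\le n/3$, and let $d$ be sufficiently large. Let $f$ be a random map, independent of the input, that is either a linear map into $\mathbb R^m$ or an arbitrary measurable map into $\{0,1\}^m$. An algorithm sees $f$, all $f(p)$ and all $r(p)$. Suppose that on every instance of inlier ratio at most $E$, with probability at least $2/3$, it names $n-z$ points that can be separated with margin $(1-\epsilon)\rho$. Then $m=\Omega(E\epsilon^{-2}\log(z/E))$.*

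*Proof.* Let $k=\lfloor E/8\rfloor$, $N=z+k$ and $\theta=10\epsilon$. Draw $g_0,\dots,g_N$ as before, and a uniform $k$-subset $A\subseteq\{1,\dots,N\}$. Put
$$g_A=\frac1{\sqrt k}\sum_{i\in A}g_i,\qquad y=\theta g_A+\sqrt{1-\theta^2}\,g_0.$$
The input consists of $\sqrt k\,g_1,\dots,\sqrt k\,g_N$ and $n-N>z$ copies of $y$.

As $d\to\infty$, the Gram matrix of the $g_i$ tends to the identity in probability. Margins are continuous functions of the Gram matrix. So strict inequalities proved for orthonormal $g_i$ hold with probability tending to one. After a suitable fixed rescaling, the rounded norms are also constant with probability tending to one, and we treat them as in Theorem 3.

Suppose, then, that the $g_i$ are orthonormal. The vector $y+g_A$ separates $y$ and the points indexed by $A$ with margin $\sqrt{(1+\theta)/2}$. These are $n-z$ points, so the inlier ratio is at most $2k<E$.

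Any $n-z$ points include a copy of $y$ and at least $k$ other points. Let $A'$ index the first $k$ of the latter. Their convex hull with $y$ contains $(y+g_{A'})/2$, whose squared norm is $(1+\theta|A\cap A'|/k)/2$. Since $1+\theta/2<(1-\epsilon)^2(1+\theta)$, success forces $|A\cap A'|>k/2$. For large $d$, the algorithm therefore achieves this overlap with probability at least $1/2$.

A fixed set $A'$ achieves it with probability at most $2^k(k/N)^{k/2}$. By Fano's inequality, the algorithm's view has information at least
$$\frac k4\ln\frac N{4k}-\ln2$$
about $A$.

Now fix $f$, put $W=f(y)$, and reveal all of $g_1,\dots,g_N$. These vectors are independent of $A$, so the information is at most
$$I(A,g_1,\dots,g_N;W)=I(g_A;W).$$
For linear $f$, this is at most $m\theta^2$, as before.

For an $m$-bit map, note that $g_A$ equals $\theta y$ plus an independent Gaussian vector of covariance $(1-\theta^2)I_d/d$. The conditional entropy power inequality and convexity give
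$$e^{-2I(g_A;W)/d}\ge\theta^2e^{-2I(y;W)/d}+1-\theta^2\ge e^{-2\theta^2I(y;W)/d}.$$
So $I(g_A;W)\le\theta^2I(y;W)\le m\theta^2$ in this case too. Comparing the two bounds on the information proves the theorem. ∎

## 5 Principal Components with Outliers

If the map may depend on the data and $\delta$ is not too small, the solver can work in fewer dimensions. Let $U$ be the $d\times n$ matrix with columns $p/\|p\|$, using $o$ when $p=o$. Let $\Pi_k$ be the orthogonal projection onto the top $k$ left singular vectors of $U$. Normalization prevents distant outliers from dominating these vectors.

Part (i) below is a deterministic counterpart of the projection onto sampled points in [BBV06]. Part (ii) combines PCA with a random projection of the residual. This map was used for pairwise distances in [SGD24].

**Theorem 5.** *Consider a one-class instance of inlier ratio at most $E$.*

*(i) For $k=\lceil2E/(\epsilon\delta)\rceil$, one call to $\mathcal A$ on $\Pi_kP$ yields a $\big(\frac{1-\epsilon}\lambda,t\big)$-approximate solution. No randomness or recovery is needed.*

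*(ii) The same guarantee holds with probability at least $1-\eta$ when $\mathcal A$ is called, once per admissible radius, in dimension*
$$O\Big(\frac{\lambda^2E}{\epsilon}\big(\sqrt{L/\delta}+L\big)\Big).$$
*Here the recovery still uses the $m$ additional coordinates of Algorithm 1.*

*Proof.* Since $\|U\|_F^2\le n$, the operator norm of $(I-\Pi_k)U$ is at most $\sqrt{n/k}$. Every $x=Ua\in\mathcal T$ has $\|a\|^2\le1/s$. Therefore
$$\|(I-\Pi_k)x\|^2\le\frac{2}{k\delta}\qquad(x\in\mathcal T).\tag{13}$$

(i) We have $K_s(P_{opt})\subseteq\sqrt E\rho\,\mathcal T$. So (13) gives $\mu_s(\Pi_kP_{opt})^2\ge(1-\epsilon)\rho^2$. Ask $\mathcal A$ to keep $n-z-s+1$ points. By Proposition 1(ii), its margin is at least $(1-\epsilon)\rho/\lambda$. Its normal vector $u$ lies in the range of $\Pi_k$. Hence $\langle u,p\rangle=\langle u,\Pi_kp\rangle$, and $u$ has the same margin in $\mathbb R^d$.

(ii) Let $Fx=(\Pi_kx,\ G(I-\Pi_k)x)\in\mathbb R^{2k}$, where $G$ is a JL matrix with $k$ rows. Apply Lemma 2 to the columns of $(I-\Pi_k)U$. Together with (13), it shows that with probability at least $1-\eta/2$, all $x\in\mathcal T$ satisfy
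$$\big|\|Fx\|^2-\|x\|^2\big|\le C\sqrt{\frac Lk}\Big(2\sqrt{\frac2{k\delta}}+C\sqrt{\frac Lk}\Big).$$
For $k$ of the stated order, this is at most $\sigma=\epsilon/(16\lambda^2E)$. So (8) can be replaced by $|\mu_s(FS)^2-\mu_s(S)^2|\le\sigma R^2$.

Run Algorithm 1 with $F$ in place of $G$ and with $\mu_R=\sqrt{(w_R^2-\sigma R^2)_+}$. Again $\mu_s(S_R)\ge\mu_R$ for every admissible $R$. At the radius $R_*$,
$$\mu_{R_*}^2\ge\frac{\rho^2}{\lambda^2}-2\sigma R_*^2\ge\Big(1-\frac\epsilon2\Big)\frac{\rho^2}{\lambda^2},\qquad \kappa R_*\le\frac{\epsilon\rho}{3\lambda}.$$
Thus the chosen radius has $\mu_R-\kappa R\ge(1-\epsilon)\rho/\lambda$. The recovery proceeds as in the proof of Theorem 1. ∎

## 6 Future Work

Algorithm 1 uses several solver calls when the outliers are unbounded, and we do not know whether one call suffices at the optimal dimension. Our lower bounds concern ratios close to one, so the right dependence on $\lambda$ remains open. It would also be useful to understand an attacker who places the outliers after seeing the random matrix.
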